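# Strong Consistency of Factorial $K$-means Clustering for Arbitrary Distributions, and Its Sharp Rate in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorial $k$-means (FKM) clustering estimates a low-dimensional subspace, and cluster centers inside it, by minimizing one loss function. Its strong consistency is known in fixed dimension under a moment condition on the whole data vector, a growth condition on the loss, and a gap condition on the optimal values. We show that all three can be deleted. We then let the number $p$ of variables grow with the sample size $n$, and prove strong consistency for $p=o(n)$ under an identification condition. For a regular signal accompanied by independent, sufficiently dispersed noise variables, $p=o(n)$ is also necessary. In that model the estimator converges at the rate $\sqrt{p/n}$, however heavy the tails of the noise, and this rate is sharp.

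**Keywords:** subspace clustering, $k$-means, heavy tails, high dimension.

## 1. Introduction

In many data sets a few linear combinations of the variables carry the grouping, and the rest is noise. Clustering the leading principal components can miss the grouping, because directions of large variance need not be relevant to it. Reduced $k$-means (De Soete and Carroll (1994)) and factorial $k$-means (Vichi and Kiers (2001)) therefore choose the subspace and the partition together.

Let $A$ be a $p\times q$ matrix with orthonormal columns, and let $F\subset\mathbb R^q$ have at most $k$ points. The FKM loss of $\theta=(F,A)$ under a distribution $Q$ is
$$\Psi(\theta,Q)=\int\min_{f\in F}\psi(\|A^\top x-f\|)\,Q(dx),$$
where $\psi(r)=r^2$ in the original method. Write $m_k(Q)$ for its infimum. Let $\Theta'$ and $\Theta_n'$ be the sets of minimizers for the population distribution $P$ and the empirical measure $P_n$. We call FKM clustering *strongly consistent* if, almost surely,
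$$\sup_{\theta\in\Theta_n'}d(\theta,\Theta')\to0\qquad\text{and}\qquad m_k(P_n)\to m_k(P),\tag{1}$$
with the distance $d$ of Section 3. Building on Pollard (1981) and Terada (2014), Terada (2015, Theorem 1) proved these limits for a measurable choice of minimizer, i.i.d. data and fixed $p$, assuming
$$\int\psi(\|x\|)P(dx)<\infty,\qquad \psi(2r)\le\lambda\psi(r),\qquad m_j(P)>m_k(P)\quad(j<k).$$
To our knowledge this is still the most general consistency theorem for FKM; see the review in Di Nuzzo and Farnè (2026). It does not apply to the squared loss if even one irrelevant variable has infinite variance. It does not allow $p$ to grow, and Terada left the rate of convergence open.

For ordinary $k$-means, Jaffe (2022) removed several of Pollard's hypotheses while keeping the moment condition. Blanchard, Jaffe and Zhivotovskiy (2025) showed that under infinite variance the empirical centers can fail to approach the minimizers of a renormalized loss. In growing dimension, the ratio $p/n$ is known to govern projection pursuit on Gaussian data (Diaconis and Freedman (1984); Bickel, Kur and Nadler (2018); Montanari and Zhou (2022)) and principal component analysis (Johnstone and Lu (2009)).

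This paper proves the following.

1. In fixed dimension, (1) holds for **every** $P$, with none of the three displayed assumptions (Theorem 1).
2. Under an identification condition, (1) holds whenever $p=o(n)$ (Theorem 2). In a model with independent noise variables, it holds **if and only if** $p=o(n)$ (Theorem 3).
3. In that model the squared estimation error is $O_P(p/n)$, and the mean square of the noise entering the fitted scores has exact order $p/n$ (Theorem 4). There is no logarithmic factor, and the constants do not depend on the tails of the noise.

Without moments, $\Psi(\cdot,P)$ can be infinite on a dense set, so the continuity and the uniform strong law of large numbers (SLLN) used by Terada are unavailable. In fixed dimension we use a one-sided argument in the style of Wald (1949), with a Skorokhod representation as in Cuesta and Matrán (1988). For the rate, the key step is inequality (3), which turns the noise into random translations of the centers. We combine it with the offset method of Liang, Rakhlin and Sridharan (2015) and a Gaussian version of the vector contraction argument of Maurer (2016).

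Section 2 describes the method, and Section 3 fixes notation and assumptions. Section 4 gives substitutes for the uniform SLLN and for continuity. The theorems are stated in Section 5 and proved in Section 6. Existence and identification of the population optimizers are proved in the Appendix.

## 2. Factorial $K$-means clustering

With the squared loss, FKM minimizes $n^{-1}\sum_i\operatorname{dist}(A^\top x_i,F)^2$. If every $x_i$ is replaced by $Ox_i+c$ with $O$ orthogonal, a minimizer $(F,A)$ becomes $(F+A^\top O^\top c,\,OA)$. So, in studying a signal that lies in an unknown $q$-dimensional subspace, we may place it in the first $q$ coordinates.

Put $\ell=p-q$. Split $x=(y,z)\in\mathbb R^q\times\mathbb R^\ell$, and split $A$ into its upper $q\times q$ block $A_1$ and its lower block $A_2$. Then $\|A_2\|_F^2$ is the sum of the squared sines of the principal angles between the fitted subspace and the signal subspace.

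Let $s=\|A_2\|_{\rm op}$. Since $A_1^\top A_1=I-A_2^\top A_2$, the singular values of $A_1$ lie in $[\sqrt{1-s^2},1]$. When $s<1$, define
$$G=(A_1^\top)^{-1}F,\qquad w(z)=(A_1^\top)^{-1}A_2^\top z .$$
Then
$$\|A_2^\top z\|^2\le\|w(z)\|^2\le(1-s^2)^{-1}\|A_2^\top z\|^2,\tag{2}$$
and the identity $A^\top x=A_1^\top(y+w(z))$ gives
$$\operatorname{dist}(A^\top x,F)^2\ge(1-s^2)\operatorname{dist}(y,\,G-w(z))^2.\tag{3}$$
Whenever a parameter $\theta$ is under discussion, $s$, $G$ and $w$ have these meanings.

## 3. Preliminaries

The integers $k\ge1$ and $q\ge1$ are fixed, and $p\ge q$. Let $\mathcal R_k$ be the family of nonempty subsets of $\mathbb R^q$ with at most $k$ points, and let $\Xi_k$ be the set of pairs $(F,A)$ with $F\in\mathcal R_k$. We use
$$d\big((F,A),(F',A')\big)^2=d_H(F,F')^2+\|A-A'\|_F^2,$$
where $d_H$ is the two-sided Hausdorff distance. Considering a point of $G$ that is extreme in the direction $t$ shows that
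$$d_H(G,G+t)=\|t\|\qquad(G\in\mathcal R_k,\ t\in\mathbb R^q).\tag{4}$$

Throughout, $\psi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and vanishes exactly at $0$. This includes every nonzero loss allowed by Terada, because a doubling function that vanishes at some $r>0$ vanishes identically. Put $g_\theta(x)=\psi(\operatorname{dist}(A^\top x,F))$, and define the truncated loss
$$\Psi_T(\theta,Q)=\int\min\{g_\theta,T\}\,dQ,\qquad 0<T\le\infty.$$
In limiting arguments we allow $F=\emptyset$, with $g_\theta\equiv\sup\psi$. The inequality $\Psi(\theta,Q)\ge m_k(Q)$ remains true for such $\theta$.

The remaining notation concerns the noise model, in which $\psi(r)=r^2$. The *signal* is a random vector $S\in\mathbb R^q$ with law $P_S$. Write
$$D(G)=\mathbb E\operatorname{dist}(S,G)^2,\qquad D_T(G)=\mathbb E\min\{\operatorname{dist}(S,G)^2,T\},\qquad D^*=\inf_{\mathcal R_k}D.$$

**Condition (A).** $\mathbb E\|S\|^2<\infty$ and $D^*>0$. The function $D$ has a unique minimizer $F^*$ in $\mathcal R_k$, and for some $c>0$ we have $D(G)-D^*\ge c\,d_H(G,F^*)^2$ in a neighborhood of $F^*$.

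The last requirement follows from the positive definite Hessian assumed by Pollard (1982). Put
$$\rho(G)=\min\{1,d_H(G,F^*)^2\},\qquad \Theta^*=\left\{\left(R^\top F^*,\begin{pmatrix}R\\0\end{pmatrix}\right):R^\top R=I_q\right\}.$$
If $s<1$, the orthogonal polar factor $R$ of $A_1$ satisfies $\|A_1-R\|_{\rm op}\le s^2$. Since $F=A_1^\top G$, it follows that
$$d(\theta,\Theta^*)^2\le C_0\{s^2+d_H(G,F^*)^2\},\tag{5}$$
where $C_0$ depends only on $q$ and $F^*$.

FKM favors directions in which the data are concentrated near $k$ points, so the noise must have no such direction. We call a distribution $\mu$ **$\sigma$-spread** if
$$\mu\{z:\operatorname{dist}(v^\top z,E)>\sigma\}\ge\tfrac12$$
for every unit vector $v$ and every $E\subset\mathbb R$ with at most $k$ points. For distributions on sequences, $v$ is always finitely supported. This is a small-ball condition of the kind used by Koltchinskii and Mendelson (2015). It places no upper bound on the tails.

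## 4. The uniform SLLN and the lower semicontinuity of $\Psi$

**Lemma 1.** *Let $X_1,\dots,X_n\in\mathbb R^p$ be independent, and let $\bar P$ be the average of their laws. Let $\Delta_n$ be the supremum of $|P_n(B)-\bar P(B)|$ over the sets $B=\{x:\operatorname{dist}(A^\top x,F)>r\}$ with $(F,A)\in\Xi_k$ and $r\ge0$. There is a constant $C_{k,q}$ such that, for $t>0$,*
$$\Pr\{\Delta_n>C_{k,q}\sqrt{p/n}+t\}\le e^{-2nt^2}.$$
*Moreover, $\sup_\theta|\Psi_T(\theta,P_n)-\Psi_T(\theta,\bar P)|\le T\Delta_n$ for all $T<\infty$.*

*Proof.* Suppose that a family of sets has $N$ real parameters, and that membership is a Boolean combination of $k$ polynomial inequalities of degree at most $b$. Its VC dimension $V$ is then at most $2N\log_2(8ebk)$ (Goldberg and Jerrum (1995, Theorem 2.2)). Here $N=pq+kq+1$ and $b=4$, so $V$ is at most a constant multiple of $p$.

On any $n$ points, the Rademacher average of a class of VC dimension $V$ is at most an absolute constant times $\sqrt{V/n}$ (Vershynin (2018, Section 8.3)). Symmetrization, which needs only independence, gives $\mathbb E\Delta_n\le C_{k,q}\sqrt{p/n}$. The bounded differences inequality gives the tail bound. The supremum is measurable, since each indicator is a pointwise limit from a countable subfamily: take rational $r_j\downarrow r$ and $\theta_j$ in a countable dense set with $d(\theta_j,\theta)=o(r_j-r)$.

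Finally, $\Psi_T(\theta,Q)=\int_0^TQ\{g_\theta>u\}\,du$, and each set $\{g_\theta>u\}$ is empty or belongs to the family. ∎

**Lemma 2.** *Let $p$ be fixed, let $Q_n\to Q$ weakly, let $T_n\to\infty$ in $(0,\infty]$, and let $\theta_n=(F_n,A_n)\in\Xi_k$. There are a subsequence and a pair $\theta=(F,A)$ with $0\le\#F\le k$ such that, along the subsequence, $A_n\to A$ and*
$$\Psi(\theta,Q)\le\liminf\Psi_{T_n}(\theta_n,Q_n).$$
*If $\#F=k$, then also $d(\theta_n,\theta)\to0$.*

*Proof.* List $F_n$ as $f_{n1},\dots,f_{nk}$, with repetitions if necessary. Pass to a subsequence on which $A_n$ converges and each $f_{nj}$ either converges or tends to infinity in norm. Let $F$ be the set of finite limits. If $\#F=k$, no center escapes, which proves the last assertion.

Whenever $x_n\to x$, we have $\operatorname{dist}(A_n^\top x_n,F_n)\to\operatorname{dist}(A^\top x,F)$ in $[0,\infty]$. Hence $\min\{g_{\theta_n}(x_n),T_n\}\to g_\theta(x)$. Represent $Q_n\to Q$ by almost surely convergent random vectors and apply Fatou's lemma. ∎

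## 5. Consistency theorems

### 5.1. Existence of population global optimizers

**Proposition 1.** *For every distribution $Q$ on $\mathbb R^p$, the infimum $m_k(Q)$ is attained. If $0<m_k(Q)<\infty$, then $\Psi((F,A),Q)>m_k(Q)$ whenever $\#F\le k-1$. In particular, $m_j(Q)>m_k(Q)$ for $j<k$.*

The next result identifies the optimizers in the noise model, uniformly in the dimension and in the law of the noise.

**Proposition 2.** *Assume (A). There are positive constants $c_1,C_1,\sigma_1$ and numbers $\eta_T\ge0$ with $\eta_T\to0$ as $T\to\infty$, all depending only on $k$ and $P_S$, with the following properties.*

*(a) For all $G\in\mathcal R_k$, $D(G)\ge D^*+c_1\rho(G)$ and $D_T(G)\ge D^*+c_1\rho(G)-\eta_T$.*

*(b) Let $\mu$ be $\sigma_1$-spread, let $4D^*<T<\infty$ and $0<\eta\le D^*$, and put $\xi=C_1(\eta+\eta_T)$. If $\Psi_T(\theta,P_S\otimes\mu)\le D^*+\eta$, then*
$$s^2\le\tfrac12,\qquad s^2+\int\rho(G-w(z))\,\mu(dz)\le\xi,\qquad \Psi_T(\theta,P_S\otimes\mu)\ge D^*-\xi.$$

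Both propositions are proved in Appendix A.

### 5.2. Strong consistency in fixed dimension

**Theorem 1.** *Let $P$ be any distribution on $\mathbb R^p$, and let $X_1,X_2,\dots$ be i.i.d., or stationary and ergodic, with marginal $P$. Then $\Theta'\ne\emptyset$ and (1) holds almost surely, the second limit being taken in $[0,\infty]$. If $m_k(P)=0$, then almost surely $\Theta_n'=\Theta'$ for all large $n$.*

When $m_k(P)=\infty$, every parameter is optimal and only the second limit has content. For the squared loss, $m_k(P)<\infty$ means that *some* $q$-dimensional projection has a finite second moment. The other directions may have arbitrary tails and may depend on that projection in any way.

### 5.3. Strong consistency in growing dimension

Now let $X_1,X_2,\dots$ be i.i.d. infinite sequences with law $P$, and let $P_n$ be the empirical measure of the first $p_n$ coordinates of $X_1,\dots,X_n$. Loading matrices are padded with zero rows. We define $m_k(P)$ and $\Theta'$ by minimizing over all loading matrices with finitely many nonzero rows.

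**Condition (I).** $m_k(P)<\infty$, $\Theta'\neq\emptyset$, and for every $\epsilon>0$ there is $T<\infty$ with
$$\inf_\theta\Psi_T(\theta,P)>m_k(P)-\epsilon,\qquad \inf_{d(\theta,\Theta')\ge\epsilon}\Psi_T(\theta,P)>m_k(P).$$

**Theorem 2.** *Let $p_n\to\infty$ and $p_n/n\to0$. For every $P$, almost surely,*
$$\limsup_n\sup_{\theta\in\Theta_n'}\Psi_T(\theta,P)\le m_k(P)\qquad\text{for all }T<\infty.$$
*Under (I), the limits (1) hold almost surely.*

The truncation in (I) cannot be omitted. Take $k=q=1$, the squared loss, and independent symmetric coordinates. Let the first be $\pm1$, and for $j\ge2$ let the $j$th have variance $2$ and be nonzero with probability $2^{-j}$. Then $\Psi((\{f\},a),P)=2-a_1^2+f^2$, so the inequalities in (I) hold with $T=\infty$ and $m_1(P)=1$. But with $p_n=\lceil3\log_2n\rceil$, the Borel–Cantelli lemma shows that the last variable eventually vanishes on the whole sample, so that $m_1(P_n)=0$.

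In the next two theorems $\psi(r)=r^2$, and $\sigma_0$ is a constant depending only on $k$ and $P_S$. It is defined in (6).

**Theorem 3.** *Let $X=(S,Z)$, where $S$ satisfies (A) and $Z$ is a random sequence independent of $S$ with a $\sigma_0$-spread law. Suppose that, over unit vectors $v$, each $v^\top Z$ has no atoms and $\kappa:=\inf_v\Pr(v^\top Z\ge0)>0$. Then $m_k(P)=D^*$ and $\Theta'=\Theta^*$. For any $p_n\to\infty$, FKM clustering is strongly consistent if and only if $p_n/n\to0$. If $p_n/n\not\to0$, then $m_k(P_n)$ does not converge to $m_k(P)$ even in probability.*

The assumptions on $Z$ hold if it is symmetric and its unit projections have densities bounded by $1/(8k\sigma_0)$. Independent centered Gaussian or Cauchy variables of sufficiently large scale are examples.

### 5.4. Rate of convergence

For the rate, the noise need not be random. Given noise vectors $z_1,\dots,z_n$, let
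$$\mathcal E(A)=\frac1n\sum_{i=1}^n\|A_2^\top z_i\|^2 .$$
This is the mean square of the noise in the fitted scores.

**Theorem 4.** *Assume (A). For each $\delta\in(0,1)$ there is $K$, depending only on $\delta$, $k$ and $P_S$, such that the following holds whenever $q<p\le n/K$. Let $z_1,\dots,z_n\in\mathbb R^{p-q}$ be any vectors with sum zero whose empirical measure is $\sigma_0$-spread. Let $X_i=(S_i,z_i)$, with $S_i$ i.i.d. from $P_S$. With probability at least $1-\delta$, every $\theta=(F,A)\in\Theta_n'$ satisfies*
$$d(\theta,\Theta^*)^2\le K\frac pn,\qquad \mathcal E(A)\le K\frac pn,$$
*and, if $p\ge K$, also*
$$\mathcal E(A)\ge\frac1K\,\frac pn.$$

Centering the noise only translates $F$, by Section 2. Random noise independent of the signal is covered by conditioning. For i.i.d. noise with the density bound above, the probabilities in the definition of spread are at least $3/4$. Lemma 1 with $q=1$ then shows that the sample is $\sigma_0$-spread with probability at least $1-e^{-n/32}$, once $p/n$ is small.

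Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the sample covariance matrix of the noise. Theorem 4 gives
$$\frac{p}{Kn\lambda_{\max}}\le\|A_2\|_F^2\le\frac{Kp}{n\lambda_{\min}},$$
the first inequality for $p\ge K$. For isotropic Gaussian noise, $\lambda_{\max}$ is bounded in probability. Since $d(\theta,\Theta^*)\ge\|A_2\|_F$, the rate $\sqrt{p/n}$ is sharp.

Heavy tails in fact help. Suppose that $p$ is fixed and that the i.i.d. noise above has infinite variance in every direction. Theorem 1 with $k=q=1$ gives $\lambda_{\min}\to\infty$, so the subspace error is $o_P(n^{-1/2})$.

Independence cannot be dropped. Let $k=q=1$ and $p=2$. Let $Z$ be symmetric with $\Pr(|Z|>t)=(\sigma/t)^\alpha$ for $t\ge\sigma$, where $4/3<\alpha<2$ and $\sigma$ is arbitrary, and let $S=\operatorname{sign}Z$. The FKM loading is the eigenvector for the smaller eigenvalue of the sample covariance matrix $(c_{ij})$. Here $c_{11}\to1$, $c_{12}\to\mathbb E|Z|$, and $n^{1-2/\alpha}c_{22}$ converges in law to a positive stable variable. Thus $|A_2|\sim c_{12}/c_{22}$ has order $n^{1-2/\alpha}$ in probability, which is larger than $n^{-1/2}$.

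## 6. Proofs of the theorems

### 6.1. Proof of Theorem 1

By Proposition 1, $\Theta'$ and all $\Theta_n'$ are nonempty. Fix $\theta_0\in\Theta'$. Apply the ergodic theorem to the nonnegative function $g_{\theta_0}$ and to a countable convergence-determining family. We obtain an event of probability one on which $P_n\to P$ weakly, $\Psi(\theta_0,P_n)\to m_k(P)$, and every $X_i$ lies in the support of $P$. We work on this event. In particular, $\limsup m_k(P_n)\le m_k(P)$.

Take any subsequence and any $\theta_n\in\Theta_n'$ along it. Lemma 2 with $T_n=\infty$ gives a further subsequence and a pair $\theta=(F,A)$ such that
$$m_k(P)\le\Psi(\theta,P)\le\liminf m_k(P_n)\le\limsup m_k(P_n)\le m_k(P).$$
Hence $m_k(P_n)\to m_k(P)$ along the full sequence. For the optimizers there are three cases.

If $m_k(P)=\infty$, then $\Theta'=\Xi_k$ and there is nothing to prove.

If $0<m_k(P)<\infty$, Proposition 1 forces $\#F=k$. Then $\theta\in\Theta'$, and $\theta_n\to\theta$ along the further subsequence. Since the first subsequence and the $\theta_n$ were arbitrary, the first limit in (1) follows.

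Suppose that $m_k(P)=0$. The polynomial $h_\theta(x)=\prod_{f\in F}\|A^\top x-f\|^2$ has degree at most $2k$, and $\Psi(\theta,Q)=0$ if and only if $Q\{h_\theta=0\}=1$. If $\theta\in\Theta'$, then $h_\theta$ vanishes on the support of $P$, and hence at every $X_i$. So $m_k(P_n)=0$ and $\Theta'\subset\Theta_n'$.

Let $V_n$ be the space of polynomials of degree at most $2k$ that vanish at $X_1,\dots,X_n$. These finite-dimensional spaces decrease, so they are constant from some index $N$ on. If $n\ge N$ and $\theta\in\Theta_n'$, then $h_\theta\in V_n$, so $h_\theta$ vanishes at all the $X_i$. The closed set $\{h_\theta=0\}$ thus has full measure under every empirical measure, and therefore under their weak limit $P$. Hence $\theta\in\Theta'$. ∎

### 6.2. Proof of Theorem 2

Lemma 1 with $t=n^{-1/4}$ and the Borel–Cantelli lemma give $\Delta_n\to0$ almost surely. Every fixed parameter is admissible for large $n$. The SLLN, applied to each member of a minimizing sequence, therefore gives $\limsup m_k(P_n)\le m_k(P)$ almost surely. For $\theta\in\Theta_n'$,
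$$\Psi_T(\theta,P)\le\Psi_T(\theta,P_n)+T\Delta_n\le m_k(P_n)+T\Delta_n .$$
This proves the first assertion. Under (I), the same bound shows that $\liminf m_k(P_n)\ge m_k(P)-\epsilon$, and that eventually no $\theta\in\Theta_n'$ has $d(\theta,\Theta')\ge\epsilon$. ∎

### 6.3. Three lemmas for the noise model

Assume (A) from now on. By Proposition 1 with $p=q$, the set $F^*$ has exactly $k$ points $f_1^*,\dots,f_k^*$. Let $\tau$ be their smallest mutual distance, with $\tau=\infty$ if $k=1$. Put
$$\epsilon_0=\min\{1/3,\tau/6\},\qquad L_n=\frac1n\sum_i\operatorname{dist}(S_i,F^*)^2 .$$
Note that $m_k(P_n)\le L_n$.

The first lemma extends quadratic growth to translations of any size. This is why the noise needs no moments.

**Lemma 3.** *There is $c_2>0$ such that, whenever $\sum_je_j=0$, $\max_j\|e_j\|\le2\epsilon_0$ and $t\in\mathbb R^q$, the set $\Gamma=\{f_j^*+e_j-t:j\le k\}$ satisfies*
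$$D(\Gamma)-D^*\ge c_2\Big(\sum_j\|e_j\|^2+\|t\|^2\Big).$$

*Proof.* If $\|t\|\le\epsilon_0$, then $\|e_j-t\|\le\min\{1,\tau/2\}$. So $f_j^*$ is a nearest point of $F^*$ to $f_j^*+e_j-t$, and
$$\rho(\Gamma)\ge\max_j\|e_j-t\|^2\ge\frac1k\sum_j\|e_j\|^2+\|t\|^2.$$
Proposition 2(a) gives the claim in this case.

If $\|t\|>\epsilon_0$, then $d_H(\Gamma,F^*)\ge\epsilon_0$. Otherwise each of the $k$ disjoint open $\epsilon_0$-balls about the $f_j^*$ would contain exactly one point of $\Gamma$. The centroids of the two sets would then differ by less than $\epsilon_0$, whereas they differ by $\|t\|$. Hence $D(\Gamma)-D^*\ge c_1\epsilon_0^2$, which suffices for $t$ in any fixed bounded set. For large $\|t\|$, use
$$D(\Gamma)^{1/2}\ge\|t\|-\max_j\|f_j^*\|-1-(\mathbb E\|S\|^2)^{1/2}.\qquad∎$$

We now fix
$$\sigma_0^2=\max\{\sigma_1^2,\ 32D^*/c_2\}.\tag{6}$$

**Lemma 4.** *Let $\phi:\mathbb R^q\times\mathbb R^m\to\mathbb R$ be continuous, with $\phi(y,0)=0$ and $|\phi(y,b)-\phi(y,b')|\le\Lambda(y)\|b-b'\|$, where $\mathbb E\Lambda(S)^2<\infty$. Fix any $z_1,\dots,z_n\in\mathbb R^\ell$. For $b\in\mathbb R^m$ and $B\in\mathbb R^{m\times\ell}$, put*
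$$\nu(b,B)=\frac1n\sum_i\{\mathbb E\phi(S,b+Bz_i)-\phi(S_i,b+Bz_i)\}.$$
*For $\lambda_0,\lambda>0$, the nonnegative variable*
$$N_\lambda=\sup_{b,B}\Big\{\nu(b,B)-\lambda_0\|b\|^2-\frac\lambda n\sum_i\|Bz_i\|^2\Big\}$$
*satisfies*
$$\mathbb EN_\lambda\le\frac{\pi m\,\mathbb E\Lambda(S)^2}{2n}\Big(\frac1{\lambda_0}+\frac\ell\lambda\Big).$$

*Proof.* By continuity and monotone convergence, it suffices to bound the supremum over finite sets of $(b,B)$ containing $(0,0)$. Introduce independent copies $S_i'$, and put $\zeta_i(b)=\phi(S_i',b)-\phi(S_i,b)$. By Jensen's inequality, the expected supremum does not decrease if $\nu$ is replaced by $n^{-1}\sum_i\zeta_i(b+Bz_i)$. The $\zeta_i$ are independent and symmetric, so we may insert random signs. A second use of Jensen's inequality replaces the signs by $\sqrt{\pi/2}\,\gamma_i$, with $\gamma_i$ independent standard normal variables.

We use the Sudakov–Fernique inequality in the following form (Adler and Taylor (2007, Theorem 2.2.3)). If Gaussian vectors $Y,Y'$ have the same mean vector and $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y_a'-Y_b')^2$ for all $a,b$, then $\mathbb E\max Y_a\le\mathbb E\max Y_a'$.

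Given the $S_i$ and $S_i'$, the function $\zeta_i$ is Lipschitz with constant $\alpha_i=\Lambda(S_i)+\Lambda(S_i')$. Taking the negative penalty as the common mean, we obtain
$$\mathbb EN_\lambda\le\mathbb E\sup_{b,B}\Big\{\frac{\sqrt{\pi/2}}n\sum_i\alpha_i\langle\gamma_i',b+Bz_i\rangle-\lambda_0\|b\|^2-\frac\lambda n\sum_i\|Bz_i\|^2\Big\},$$
where the $\gamma_i'$ are independent standard normal vectors in $\mathbb R^m$.

This quadratic maximization separates over the $m$ coordinates. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $z_i^\top$. Coordinate $c$, with $y=(\alpha_i\gamma_{ic}')_{i\le n}$, contributes
$$\frac{\pi}{8\lambda_0}\Big(\frac1n\sum_iy_i\Big)^2+\frac{\pi}{8\lambda n}\|Hy\|^2 .$$
The $y_i$ are i.i.d. and centered, with variance at most $4\mathbb E\Lambda(S)^2$, and $\operatorname{tr}H\le\ell$. Taking expectations proves the bound. ∎

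The third lemma shows that the noise variables lower the empirical loss, whatever their values.

**Lemma 5.** *For each $\delta>0$ there is $h_0$, depending only on $\delta$, $k$ and $P_S$, with the following property. If $X_i=(S_i,z_i)$ and the fixed vectors $z_1,\dots,z_n$ span a space of dimension $h\ge h_0$, then*
$$\Pr\Big\{m_k(P_n)\le L_n-\frac{D^*h}{2n}\Big\}\ge1-\delta.$$

*Proof.* Let $r_i$ be $S_i$ minus its nearest point of $F^*$, with ties broken by a fixed rule. Then $\mathbb E\|r_i\|^2=D^*$. Also $\mathbb Er_i=0$, because $D^*\le D(F^*+t)\le\mathbb E\|r_i-t\|^2$ for all $t$.

For $B\in\mathbb R^{\ell\times q}$, put
$$M=(I+B^\top B)^{-1/2},\qquad A=\begin{pmatrix}I\\-B\end{pmatrix}M,\qquad F=MF^*.$$
Then $A^\top A=I$ and $\|M\|_{\rm op}\le1$, so $\operatorname{dist}(A^\top X_i,F)\le\|r_i-B^\top z_i\|$. Choosing $B$ by least squares, with $H$ as in Lemma 4, gives
$$m_k(P_n)\le L_n-\frac1n\sum_{i,j}H_{ij}\langle r_i,r_j\rangle .$$
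We have $H_{ii}\ge0$ and $\sum_iH_{ii}=\sum_{i,j}H_{ij}^2=h$. The off-diagonal part of the sum has mean zero and variance at most $2h(D^*)^2$. Truncating $\|r_i\|^2$ at a level $u$ in the diagonal part, we get
$$\mathbb E\Big|\frac1h\sum_{i,j}H_{ij}\langle r_i,r_j\rangle-D^*\Big|\le\frac{\sqrt2D^*+u}{\sqrt h}+2\,\mathbb E\big[\|r_1\|^2;\ \|r_1\|^2>u\big].$$
With $u=h^{1/4}$, the right side tends to zero as $h\to\infty$. Markov's inequality completes the proof. ∎

### 6.4. Proof of Theorem 3

Let $\mu$ be the law of $Z$. Choose $\eta$ and $T$ in Proposition 2(b) so that $2\xi/\kappa<1$, and let $\Psi_T(\theta,P)\le D^*+\eta$. By Markov's inequality, the set
$$\mathcal Z=\{z:d_H(G-w(z),F^*)\le\sqrt{2\xi/\kappa}\}$$
has measure at least $1-\kappa/2$. Pick $z\in\mathcal Z$. The set $\{z':\langle w(z'),w(z)\rangle\le0\}$ has measure at least $\kappa$, so it contains some $z'\in\mathcal Z$. By (4),
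$$\|w(z)\|\le\|w(z)-w(z')\|\le2\sqrt{2\xi/\kappa}.$$
Thus $d_H(G,F^*)\le3\sqrt{2\xi/\kappa}$. Inequality (5) and Proposition 2(b) now give
$$d(\theta,\Theta^*)^2\le C_0(1+18/\kappa)\,\xi,\qquad \Psi_T(\theta,P)\ge D^*-\xi .$$
Here $\xi$ can be made arbitrarily small. Also $\Psi\ge\Psi_T$, and $\Psi(\cdot,P)=D^*$ on the compact set $\Theta^*$. It follows that $m_k(P)=D^*$, that $\Theta'=\Theta^*$, and that (I) holds. Theorem 2 gives strong consistency when $p_n/n\to0$.

Conversely, suppose that $p_n/n\not\to0$. Since no projection of $Z$ has an atom, the noise matrix almost surely has rank $\min\{n,p_n-q\}$. Along a subsequence this is at least $\gamma n$ for some $\gamma>0$. Lemma 5, applied conditionally on the noise, gives
$$\Pr\{m_k(P_n)\le L_n-\gamma D^*/2\}\to1$$
along that subsequence. Since $L_n\to D^*$, the value $m_k(P_n)$ does not converge in probability to $D^*$. ∎

### 6.5. Proof of Theorem 4

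*Step 1: localization.* Let $\mu_n$ be the empirical measure of the $z_i$. The average law of the $X_i$ is $P_S\otimes\mu_n$. Choose $\eta$ and $T$ in Proposition 2(b) so that $\xi<\epsilon_0^2$.

Both $n$ and $n/p$ are at least $K$. For large $K$, the weak law of large numbers and Lemma 1 therefore show that
$$L_n\le D^*+\eta/2,\qquad T\Delta_n\le\eta/2$$
with probability at least $1-\delta/4$. Work on this event, and let $\theta\in\Theta_n'$. Then
$$\Psi_T(\theta,P_S\otimes\mu_n)\le m_k(P_n)+\eta/2\le D^*+\eta.$$
By Proposition 2(b), $s^2\le1/2$, and $d_H(G-w(z_i),F^*)<\epsilon_0$ for at least one $i$. We can thus label $G=\{g_1,\dots,g_k\}$ so that all the vectors $g_j-f_j^*$ lie in one ball of radius $\epsilon_0$. Put
$$a=\frac1k\sum_j(g_j-f_j^*),\qquad e_j=g_j-f_j^*-a,\qquad t_i=w(z_i)-a,$$
$$U^2=\sum_j\|e_j\|^2+\|a\|^2,\qquad W^2=\frac1n\sum_i\|w(z_i)\|^2 .$$
Then $\sum_je_j=0$, $\|e_j\|\le2\epsilon_0$, and $G-w(z_i)=\{f_j^*+e_j-t_i:j\le k\}$. Since $\sum_iw(z_i)=0$, Lemma 3 gives
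$$\frac1n\sum_i\{D(G-w(z_i))-D^*\}\ge c_2(U^2+W^2).\tag{7}$$
The spread condition with $E=\{0\}$, together with (2), gives
$$\tfrac12\sigma_0^2s^2\le\mathcal E(A)\le W^2\le2\,\mathcal E(A).\tag{8}$$

*Step 2: fluctuations.* For $y\in\mathbb R^q$, write $\tilde y=(y,1)$, and let $b_j^*=(-2f_j^*,\|f_j^*\|^2)$. For $b=(b_1,\dots,b_k)\in\mathbb R^{k(q+1)}$, define
$$\phi(y,b)=\min_j\langle\tilde y,b_j^*+b_j\rangle-\min_j\langle\tilde y,b_j^*\rangle .$$
Lemma 4 applies with $\Lambda(y)=\|\tilde y\|$. Put $f_j'=f_j^*+e_j$. Expanding the squares $\|y+t_i-f_j'\|^2$ yields
$$\operatorname{dist}(y,G-w(z_i))^2-\operatorname{dist}(y,F^*)^2=\|t_i\|^2+\phi(y,b+Bz_i),$$
where
$$b_j=\big(-2a-2e_j,\ \|f_j'\|^2-\|f_j^*\|^2+2\langle f_j',a\rangle\big),\qquad (Bz)_j=\big(2w(z),\ -2\langle f_j',w(z)\rangle\big).$$
The term $\|t_i\|^2$ does not involve $y$, so it disappears on centering. Hence $\tilde L_n=n^{-1}\sum_i\operatorname{dist}(S_i,G-w(z_i))^2$ satisfies
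$$\tilde L_n-L_n=\frac1n\sum_i\{D(G-w(z_i))-D^*\}-\nu(b,B).$$

Because $\|f_j'\|\le\|f_j^*\|+1$, there is $C_2$, depending only on $k$ and $F^*$, such that
$$\|b\|^2\le C_2U^2,\qquad \frac1n\sum_i\|Bz_i\|^2\le C_2W^2.$$
Fix $\lambda_0=c_2/(2C_2)$. By (7), for every $\lambda>0$,
$$\tilde L_n-L_n\ge\tfrac12c_2U^2+(c_2-C_2\lambda)W^2-N_\lambda .\tag{9}$$
Lemma 4 and Markov's inequality give a constant $C_3$ such that, for each fixed $\lambda$, with probability at least $1-\delta/4$,
$$N_\lambda\le\frac{C_3}{\delta n}\Big(\frac1{\lambda_0}+\frac\ell\lambda\Big).\tag{10}$$

*Step 3: the orthonormality constraint.* Recall that $s^2\le1/2$ and $m_k(P_n)\le2D^*$. By (3), (8) and (6),
$$\tilde L_n\le\frac{m_k(P_n)}{1-s^2}\le m_k(P_n)+4D^*s^2\le m_k(P_n)+\tfrac14c_2W^2 .$$
Combining this with (9) gives
$$m_k(P_n)-L_n\ge\tfrac12c_2U^2+\big(\tfrac34c_2-C_2\lambda\big)W^2-N_\lambda.\tag{11}$$

*Step 4: upper bounds.* The left side of (11) is nonpositive. Taking $\lambda=\lambda_0$ and using (10), we obtain
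$$U^2+W^2\le\frac{4N_{\lambda_0}}{c_2}\le\frac{4C_3}{c_2\lambda_0\delta}\,\frac pn .$$
Also $d_H(G,F^*)^2\le\max_j\|e_j+a\|^2\le2U^2$. Both upper bounds now follow from (5) and (8).

*Step 5: lower bound.* By the spread condition, the $z_i$ span $\mathbb R^\ell$. If $p\ge K$ and $K$ is large, Lemma 5 gives
$$L_n-m_k(P_n)\ge\frac{D^*\ell}{2n}$$
with probability at least $1-\delta/4$.

Take $\lambda=8C_3/(\delta D^*)$. For $K$ so large that $\ell\ge\lambda/\lambda_0$, inequality (10) gives $N_\lambda\le D^*\ell/(4n)$. Then (11) implies
$$C_2\lambda W^2\ge L_n-m_k(P_n)-N_\lambda\ge\frac{D^*\ell}{4n}.$$
Since $\mathcal E(A)\ge W^2/2$ and $\ell\ge p/(q+1)$, the lower bound follows.

We have excluded four events, each of probability at most $\delta/4$, and none depends on the choice of $\theta$. ∎

## 7. Conclusion

In fixed dimension, the strong consistency of FKM clustering requires no assumption on the population distribution. For a regular signal with independent, dispersed noise variables, consistency persists exactly when $p=o(n)$. The sharp rate in that model is $\sqrt{p/n}$, and it needs two moments of the signal and none of the noise.

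The results concern global minimizers with fixed $k$ and $q$. We have not determined the smallest admissible $\sigma_0$, or the rate under general dependence between signal and noise. The example in Section 5.4 shows that this rate can be slower.

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* 115, 9151–9156.

Blanchard, M., Jaffe, A. Q. and Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

Cuesta, J. A. and Matrán, C. (1988). The strong law of large numbers for $k$-means and best possible nets of Banach valued random variables. *Probab. Theory Related Fields* 78, 523–534.

De Soete, G. and Carroll, J. D. (1994). $K$-means clustering in a low-dimensional Euclidean space. In *New Approaches in Classification and Data Analysis*, 212–219. Springer.

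Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 793–815.

Di Nuzzo, C. and Farnè, M. (2026). Regularized trimmed Factorial and Reduced K-means for contaminated high-dimensional data: separating geometry, search and selection. arXiv:2611.15367.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Jaffe, A. Q. (2022). Asymptotic theory of geometric and adaptive $k$-means clustering. arXiv:2202.13423.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104, 682–693.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 12991–13008.

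Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT*. arXiv:1502.06134.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Proc. ALT*. arXiv:1605.00251.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Pollard, D. (1981). Strong consistency of $k$-means clustering. *Ann. Statist.* 9, 135–140.

Pollard, D. (1982). A central limit theorem for $k$-means clustering. *Ann. Probab.* 10, 919–926.

Terada, Y. (2014). Strong consistency of reduced $k$-means clustering. *Scand. J. Stat.* 41, 913–931.

Terada, Y. (2015). Strong consistency of factorial $k$-means clustering. *Ann. Inst. Statist. Math.* 67, 335–357. arXiv:1301.0676.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

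Vichi, M. and Kiers, H. A. L. (2001). Factorial $k$-means analysis for two-way data. *Comput. Statist. Data Anal.* 37, 49–64.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

## Appendix A. Existence and identification of $\Theta'$

*Proof of Proposition 1.* Apply Lemma 2 to a minimizing sequence, with $Q_n=Q$ and $T_n=\infty$. The limiting pair has loss at most $m_k(Q)$. If its set of centers is empty, replace that set by $\{0\}$, which does not increase the loss. This gives a minimizer.

The second assertion uses a standard argument from quantization (Graf and Luschgy (2000, Section 4)). Let $0<m_k(Q)<\infty$, and suppose that $(F,A)$ has $\#F\le k-1$ and loss $m_k(Q)$. The loss is positive, so the support of the image of $Q$ under $A^\top$ contains a point $y\notin F$. Adding $y$ to $F$ increases the integrand nowhere. It strictly decreases the integrand when $A^\top x$ is near $y$, because $\psi$ is continuous and vanishes only at zero. This set of $x$ has positive measure and the loss is finite, so the loss falls below $m_k(Q)$, a contradiction. The last assertion follows because $m_j(Q)$ is attained. ∎

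*Proof of Proposition 2.* (a) We use Proposition 1 and Lemma 2 with $p=q$ and $A=I$. By Proposition 1, the infimum $D^-$ of $D$ over sets with at most $k-1$ points exceeds $D^*$; for $k=1$ it is infinite. By Lemma 2 and uniqueness, any sequence with $D(G_n)\to D^*$ therefore converges to $F^*$. So $D-D^*$ is bounded away from zero outside each neighborhood of $F^*$. With the local growth in (A), this gives $D\ge D^*+c_1\rho$ for some $c_1>0$. We choose $c_1\le D^--D^*$.

Let $\eta_T=\sup_G\{D^*+c_1\rho(G)-D_T(G)\}_+$. If $\eta_T\not\to0$, there are $\gamma>0$, $T_n\to\infty$ and $G_n$ with
$$D_{T_n}(G_n)\le D^*+c_1\rho(G_n)-\gamma.$$
Let $G$ be a limit supplied by Lemma 2. If $\#G<k$, then $D^-\le D(G)\le D^*+c_1-\gamma$. If $\#G=k$, then $D(G)\le D^*+c_1\rho(G)-\gamma$. Both are impossible.

(b) Put
$$c_3=\tfrac18\min\{1,1/D^*\},\qquad \sigma_1^2=\max\{8D^*,\ 4D^*/(c_1c_3)\}.$$
Choose unit vectors $u,v$ with $A_2u=sv$. For $x=(y,z)$,
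$$\operatorname{dist}(A^\top x,F)\ge\operatorname{dist}(s\,v^\top z,\ u^\top F-u^\top A_1^\top y).$$
Applying the spread condition for each fixed $y$, we get
$$\tfrac12\min\{T,s^2\sigma_1^2\}\le\Psi_T(\theta,P_S\otimes\mu)\le2D^*.$$
Since $T>4D^*$, this forces $s^2\sigma_1^2\le4D^*$, and so $s^2\le1/2$.

Write $J=\int\rho(G-w(z))\,\mu(dz)$. By (3) and part (a),
$$\Psi_T(\theta,P_S\otimes\mu)\ge(1-s^2)\int D_T(G-w(z))\,\mu(dz)\ge D^*-s^2D^*+\tfrac12c_1J-\eta_T.\tag{12}$$

It remains to compare $J$ with $s^2$. Let $\mathcal Z=\{z:d_H(G-w(z),F^*)<s\sigma_1/2\}$. For $z,z'\in\mathcal Z$, relations (2) and (4) give
$$s|v^\top(z-z')|\le\|w(z)-w(z')\|<s\sigma_1 .$$
Thus either $\mathcal Z$ is empty, or $v^\top z$ stays within $\sigma_1$ of a single point on $\mathcal Z$. In both cases $\mu(\mathcal Z)\le1/2$. As $s^2\sigma_1^2/4\le D^*$, it follows that
$$J\ge\tfrac12\min\{1,s^2\sigma_1^2/4\}\ge c_3\sigma_1^2s^2\ge4D^*s^2/c_1 .$$
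Substituting this in (12) yields
$$D^*+\eta\ge\Psi_T(\theta,P_S\otimes\mu)\ge D^*+\tfrac14c_1J-\eta_T .$$
Hence $J\le4(\eta+\eta_T)/c_1$ and $s^2\le(\eta+\eta_T)/D^*$. All the assertions hold with $C_1=1+4/c_1+1/D^*$. ∎
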